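\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ph}{\mathsf{P}}
\newcommand{\Va}{\mathsf{V}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Transfer Learning for Linear Regression:\\ Counting the Phases of the Gain at Finite Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a linear regression by gradient descent may help at one iteration, harm at a later one, and then help again. Obst et al.\ (2021) computed the gain at a given iteration and input, and left the choice of the number of iterations open. This paper determines, up to absolute constants, how often the sign of that gain can alternate. The step size is constant and smaller than the inverse of the largest eigenvalue of the target Gram matrix. A gain or loss counts only if it reaches a fraction $\eta\le 1/10$ of the largest excess error along the path. In dimension $D$, the worst-case number of phases of positive transfer is of order
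\[
\min\{D^2,\;D\log^{2/3}(1/\eta)\}.
\]
We also find the sharp order under any bound $\kappa\ge100$ on the condition number of the target Gram matrix, both for phases and for valleys of the error curve. The lower bounds use a single input, equal source and target coefficients, and an adversarial source design. Quadratically penalized data pooling, in contrast, never has more than $D$ phases.
\end{abstract}

\noindent\textbf{Keywords:} Linear regression $\cdot$ Fine-tuning $\cdot$ Negative transfer $\cdot$ Epoch-wise multiple descent $\cdot$ Exponential sums

\section{Introduction}

Suppose that a regression model has been fitted on a source task and is then adjusted to a target task by $k$ gradient iterations. A forecaster might, for example, adapt a demand model from one region to another. For a new input $x$, the forecaster wants to know which values of $k$ give a better prediction than least squares on the target data alone. A simple picture would be that too few iterations leave the errors of the source in place, that enough of them bring a gain, and that the gain then fades. How far the truth can be from this picture limits any general theory of the choice of $k$.

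Obst et al.\ \cite{obst} express the gain as a quadratic form $x^\top H_kx$ and test its sign for a given $k$. They select $k$ by an empirical rule and name its choice as an open point. They also show that fine-tuning has the same algebraic form as the data pooling of \cite{chen}. Transfer gain has since been used to select source samples \cite{cherkaoui}. The dependence of the error on $k$ has been studied mostly in the literature on early stopping. In \cite{ali} the risk of gradient flow is bounded by a constant times that of ridge regression, a comparison which does not control the shape of the curve. Epoch-wise double descent was observed in \cite{nakkiran}. Heckel and Yilmaz \cite{heckel} explain it in linear regression by approximating the risk with a sum of $D$ U-shaped curves, a model which has $O(D)$ valleys. Bodin and Macris \cite{bodin} obtain multiple descents in time from separated parts of the spectrum, and \cite{olmin} treats two-layer linear networks. In \cite{design} many descents are constructed as the number of features grows. For a general design, the error curve is a sum of $O(D^2)$ exponentials in $k$, so the classical rule of Descartes and Laguerre bounds its number of oscillations by $O(D^2)$. That bound ignores their size. To our knowledge, the number of oscillations of a prescribed size has not been determined.

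We therefore ask how many separate phases of positive transfer there can be when the error curve is read at relative resolution $\eta$. Put $L=\log(1/\eta)$. For $\eta\le1/10$ and step sizes in the range recommended in \cite{obst}, we obtain the following.
\begin{enumerate}
\item There are $O(DL^{2/3})$ phases, whatever the designs and the coefficients. The proof shows that at resolution $\eta$ the error curve can be rewritten with that many exponential terms, after an initial stretch.
\item There are problems with $\beta_S=\beta_T$ and of order $\min\{D^2,DL^{2/3}\}$ phases at a single input. Hence the exponent $2/3$ is optimal.
\item We find the sharp dependence on a bound $\kappa\ge100$ for the target condition number. It is different for phases and for valleys.
\item Data pooling has at most $D$ phases at every resolution, so the analogy between the two procedures does not extend to their paths.
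\end{enumerate}

Section 2 recalls the model and defines phases and valleys. Section 3 states the main result and its consequences for the choice of $k$. Section 4 presents the extremal examples, Section 5 interprets the different regimes, and Section 6 concludes. All proofs are in the appendix.

\section{Model and phases of transfer}

For $\nu\in\{S,T\}$ let $Y_\nu=X_\nu\beta_\nu+\veps_\nu$. The design $X_\nu$ is a fixed $N_\nu\times D$ matrix of rank $D$, and the noises $\veps_\nu\sim\mathcal N(0,\sigma_\nu^2I)$ are independent, with $\sigma_\nu>0$. Write $\Sigma_\nu=X_\nu^\top X_\nu$, let $\hat\beta_\nu$ be the least-squares estimator, and put $\delta=\beta_T-\beta_S$. The eigenvalues of $\Sigma_T$ are $\lambda_1,\dots,\lambda_D$, and its condition number is $\lambda_{\max}/\lambda_{\min}$. The letter $C$ denotes a positive absolute constant which may change from line to line, and $\asymp$ means equality up to absolute constant factors.

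\subsection{Error along the fine-tuning path}

Throughout the paper the step size is constant and satisfies $0<\alpha<1/\lambda_{\max}$. With $A=I-\alpha\Sigma_T$, gradient descent on the target loss started at $\hat\beta_S$ gives $\hat\beta_k=A^k\hat\beta_S+(I-A^k)\hat\beta_T$ \cite[Proposition 1]{obst}. The excess prediction error at $x\neq0$ is $E(k)=\E[(x^\top\hat\beta_k-x^\top\beta_T)^2]$, that is,
\begin{equation}\label{eq:E}
E(k)=\sigma_T^2\,x^\top(I-A^k)\Sigma_T^{-1}(I-A^k)x+x^\top A^k(\sigma_S^2\Sigma_S^{-1}+\delta\delta^\top)A^kx .
\end{equation}
Its limit $E_\infty=\sigma_T^2x^\top\Sigma_T^{-1}x$ is the excess error of $\hat\beta_T$. The gain of \cite{obst} is $\Delta\RR_k(x)=E_\infty-E(k)=x^\top H_kx$, where
\begin{equation}\label{eq:H}
H_k=\sigma_T^2\Sigma_T^{-1}(2A^k-A^{2k})-A^k(\sigma_S^2\Sigma_S^{-1}+\delta\delta^\top)A^k .
\end{equation}

\subsection{Phases and valleys}

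Let $E_*=\sup_{k\ge0}E(k)$. Consider chains of integers $0\le k_1<l_1<k_2<\dots<l_{p-1}<k_p$. The number of \emph{$\eta$-phases} is the largest $p$ for which some chain satisfies
\begin{equation}\label{eq:phase}
\Delta\RR_{k_i}(x)\ge\eta E_*\quad(i\le p),\qquad \Delta\RR_{l_i}(x)\le-\eta E_*\quad(i<p),
\end{equation}
and is zero if there is no such chain. The number of \emph{$\eta$-valleys} is the largest $p$ for which some chain satisfies
\begin{equation}\label{eq:valley}
E(l_i)\ge\max\{E(k_i),E(k_{i+1})\}+2\eta E_*\quad(i<p).
\end{equation}
Condition \eqref{eq:phase} implies \eqref{eq:valley}. One can think of $\eta$ as the vertical resolution of a plot of the whole error curve.

The following elementary facts serve as points of comparison.

\begin{proposition}\label{prop:simple}
(a) The number of negative eigenvalues of $H_k$ is nonincreasing in $k$.

(b) Let $G$ be positive definite, and let $\hat\beta^{\lambda}$ be the pooled estimator of \cite{chen}, obtained by minimizing $\norm{Y_T-X_T\beta}^2+\norm{Y_S-X_S(\beta+\gamma)}^2+\lambda\gamma^\top G\gamma$ over $(\beta,\gamma)$. At any input, its gain has at most $D$ positive phases separated by negative ones as $\lambda$ ranges over $(0,\infty)$.
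\end{proposition}

By (a), once transfer is harmless at all inputs it remains so. At a fixed input, however, the gain can change sign many times as the eigenvectors of $H_k$ turn.

\section{Number of phases of the gain}

Let $\Ph(D,\kappa,\eta)$ and $\Va(D,\kappa,\eta)$ be the largest possible numbers of $\eta$-phases and $\eta$-valleys. The maximum is over all models of Section 2 in dimension $D$ with target condition number at most $\kappa$, all admissible step sizes, and all inputs $x\ne0$.

\subsection{Sharp order}

\begin{theorem}\label{thm:main}
Let $D\ge1$, $\kappa\ge100$, $0<\eta\le1/10$ and $L=\log(1/\eta)$. Then
\begin{align}
\Ph(D,\kappa,\eta)&\asymp\min\Big\{D^2,\;DL^{2/3},\;L\log\kappa+\min\big(D,\sqrt{D\kappa L}\,\big)\Big\},\label{eq:P}\\
\Va(D,\kappa,\eta)&\asymp\min\big\{D^2,\;DL^{2/3},\;L\log\kappa+D\big\}.\label{eq:V}
\end{align}
Without a restriction on the condition number, both maxima are of order $\min\{D^2,DL^{2/3}\}$.

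The upper bounds remain valid if the error is averaged over an independent random input with finite, nonzero second moment. The lower bounds are attained with $\beta_S=\beta_T$, $\sigma_S=\sigma_T=1$ and $E_*\le6E_\infty$.
\end{theorem}

The main upper bounds come from a deterministic approximation result. An \emph{exponential polynomial} is a finite sum $\sum_up_u(t)e^{-ut}$ with distinct real \emph{rates} $u$ and nonzero polynomials $p_u$, whose coefficients are real numbers or real vectors. Its \emph{order} is $\sum_u(1+\deg p_u)$.

\begin{proposition}\label{prop:compress}
Let $E(k)=\|w_0+\sum_{i=1}^Dw_i(1-\mu_i)^k\|^2$, where the $w_i$ are vectors of a Euclidean space and $0<\mu_i<1$. Suppose that $E(k)\le1$ for all integers $k\ge0$, and that $\max\mu_i/\min\mu_i\le\kappa$ with $\kappa\ge2$. For $0<\eta\le1/10$ there is an exponential polynomial $\tilde E$ of order at most
\[
C\min\{DL^{2/3},\;D+L\log\kappa\}
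\]
such that $|E(k)-\tilde E(k)|\le\eta/2$ for all integers $k\ge C(D+L)$.
\end{proposition}

Here is an informal explanation of the exponent. Sort the rates into geometric bands, with $m$ rates in each. The terms of the square whose faster factor lies in a given band can always be replaced by about $L$ terms. Alternatively, keep the $m^2h$ products with the next $h$ bands and replace everything slower by a polynomial of degree $L/h$, which costs $mL/h$ terms. The cost per rate is thus $\min\{L/m,\;mh+L/h\}$. With the best $h$ this is $\min\{L/m,\sqrt{mL}\}$, which is largest at $m=L^{1/3}$, where it equals $L^{2/3}$.

\subsection{Consequences for the choice of $k$}

Theorem \ref{thm:main} shows that the beneficial values of $k$ cannot in general be described by a threshold, an interval, or a number of intervals independent of $D$. This is so even when the two tasks have the same coefficients. The test of \cite[Theorem 1]{obst}, which uses a bound $\rho\ge\norm\delta/\sigma_T$, inherits the alternation.

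\begin{corollary}\label{cor:test}
Take a problem with $\beta_S=\beta_T$ and a chain satisfying \eqref{eq:phase}. Let $N_S=N_T=N$, multiply both Gram matrices by $N$, and divide $\alpha$ by $N$. Apply the test of \cite{obst} with $\rho=0$ and a fixed level in $(0,1)$. With probability tending to one as $N\to\infty$, it declares positive transfer at every $k_i$ and at no $l_i$.
\end{corollary}

The upper bounds can also be read relative to the error of the target model. By \eqref{eq:E}, $E_*\le KE_\infty$ with
\[
K=1+(\sigma_S^2/\sigma_T^2)\,\lambda_{\max}(\Sigma_T\Sigma_S^{-1})+\rho^2\lambda_{\max}(\Sigma_T).
\]
Phases with margin $\eta E_\infty$ therefore obey the same bounds with $L=\log(K/\eta)$.

\section{Extremal examples}

The examples are built in continuous time and turned into regression problems as follows.

\begin{proposition}\label{prop:real}
Let $\kappa\ge2$, and let $\Phi$ be a vector-valued exponential polynomial of order at most $D-1$ with rates in $[1,\kappa]$. Put
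\begin{equation}\label{eq:profile}
\EE(t)=(1-e^{-2t})^2+\norm{\Phi(t)}^2 .
\end{equation}
There is a sequence of problems in dimension $D$, with target condition number at most $\kappa$, $\beta_S=\beta_T$ and $\sigma_S=\sigma_T=1$, along which $\alpha\to0$ and $\sup_k|E(k)-\EE(\alpha k)|\to0$.
\end{proposition}

Along this sequence $E_\infty\to1$, $E_*\to\sup_{t\ge0}\EE(t)$ and $E(\lfloor t/\alpha\rfloor)\to\EE(t)$. It therefore suffices to check \eqref{eq:phase} or \eqref{eq:valley} for $\EE$, at real times and with strict inequalities.

\subsection{One square}

A scalar $\Phi$ of Chebyshev type gives the terms of Theorem \ref{thm:main} that are at most linear in $D$.

\begin{proposition}\label{prop:one}
For $D\ge1$, $\kappa\ge100$ and $0<\eta\le1/10$,
\[
\Ph(D,\kappa,\eta)\ge C^{-1}\min\big(D,\sqrt{D\kappa L}\,\big),\qquad \Va(D,\kappa,\eta)\ge C^{-1}D .
\]
\end{proposition}

\subsection{Many squares}

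To obtain more phases than dimensions, we take an equioscillating function $g$ of large order and produce its terms as cross terms of squares. The remaining terms of those squares have much smaller order, and one more square cancels them.

\begin{proposition}\label{prop:many}
There is an absolute constant $C_0$ such that, for all integers $m,r,s$ with $1\le r\le\min(m,s)$,
\[
\Ph\big(17ms,\;1+2^{s+5},\;e^{-C_0m^2r}\big)\ge m^2rs/2 .
\]
\end{proposition}

The choice $m=r\asymp L^{1/3}$ gives the term $DL^{2/3}$.

\section{Interpretation of the count with resolution and conditioning}

Table \ref{tab} lists some cases of Theorem \ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Resolution $\eta$ & Condition number & Phases & Valleys\\
\midrule
$1/10$ & at most $100$ & $\sqrt D$ & $D$\\
$1/D$ & at most $D$ & $D$ & $D$\\
$1/D$ & unrestricted & $D\log^{2/3}D$ & $D\log^{2/3}D$\\
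$e^{-D}$ & at most $D$ & $D\log D$ & $D\log D$\\
$e^{-D}$ & unrestricted & $D^{5/3}$ & $D^{5/3}$\\
$e^{-D^{3/2}}$ & unrestricted & $D^2$ & $D^2$\\
\bottomrule
\end{tabular}
\caption{Worst-case orders as $D\to\infty$.}
\label{tab}
\end{table}

The picture of one descent per feature suggested by \cite{heckel} gives the correct order of valleys exactly when $L$ is bounded or $L\log\kappa=O(D)$. Outside this range, interactions between eigendirections create more valleys. The order $D^2$ of the Descartes--Laguerre bound is reached only when $L$ is at least of order $D^{3/2}$.

The first row shows that phases can be much rarer than valleys. A gain of relative size $\eta$ is possible only during the first $O(L/(\alpha\lambda_{\min}))$ iterations, whereas the error inherited from the source can keep oscillating long afterwards.

\section{Conclusion and future work}

We have determined the worst-case number of phases of positive transfer, and of valleys of the error curve, jointly in the dimension, the resolution and the target conditioning. The results are orders of magnitude, and the constants have not been optimized. The examples use small steps and source designs that may be extremely ill-conditioned. They limit what can be proved for all designs and do not describe typical data.

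Two questions remain. The first is the count at a single input when $\Sigma_S$ is proportional to $\Sigma_T$, where only our upper bounds apply. The second is whether $E_*$ can be replaced by $E_\infty$ in the upper bounds without the factor $K$ of Section 3.2.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Classical tools}

We use the following two facts.

\smallskip\noindent
(Z) A nonzero scalar exponential polynomial of order $N$ has at most $N-1$ real zeros \cite[Part V, Problem 75]{polya}.

\smallskip\noindent
(Ch) Let $\mathcal U=\operatorname{span}\{t^pe^{-ut}:u\in U,\ 0\le p<q_u\}$ have dimension $N$, with $U\subset(0,\infty)$. For every $t_0\ge0$ there is $g\in\mathcal U$ with $|g|\le1$ on $[t_0,\infty)$ which takes the values $-1,1,-1,\dots$ at $N$ increasing points of that interval.

\smallskip
On a compact interval, (Ch) is the existence of the Chebyshev polynomial of a Chebyshev system \cite[Section 3.3]{borwein}, and $\mathcal U$ is such a system by (Z). Since $\mathcal U$ is finite-dimensional and its elements tend to zero, there is $t_1>t_0+1$ such that $\sup_{[t_1,\infty)}|g|\le\sup_{[t_0,t_0+1]}|g|$ for all $g\in\mathcal U$. The Chebyshev polynomial on $[t_0,t_1]$ then works on $[t_0,\infty)$.

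The next lemma is a case of the Bernstein--Walsh inequality for rational functions; see \cite{walsh} for the method. For $v>0$ put
\[
\omega(v)=\log\frac{1+\sqrt v}{|1-\sqrt v|}.
\]
This function is positive, satisfies $\omega(v)=\omega(1/v)$, decreases on $(1,\infty)$, and has $\int_0^\infty\omega(v)\,dv/v<\infty$.

\begin{lemma}\label{lem:BW}
Let $Q$ be a vector-valued rational function, bounded at infinity, whose poles counted with multiplicity are among $\mu_1,\dots,\mu_n>0$. If $\norm Q\le1$ on $(-\infty,0)$, then for complex $z$
\begin{equation}\label{eq:BW}
\norm{Q(z)}\le\prod_{i=1}^n\frac{(\sqrt{|z|}+\sqrt{\mu_i})^2}{|z-\mu_i|}.
\end{equation}
The $i$-th factor is at most $\exp\omega(|z|/\mu_i)$, with equality for $z>0$.
\end{lemma}

\begin{proof}
The rational function $Q(\zeta^2)\prod_i(\zeta-\sqrt{\mu_i})/(\zeta+\sqrt{\mu_i})$ is bounded on $\operatorname{Re}\zeta\ge0$ and has norm at most $1$ on the imaginary axis. By the maximum principle its norm is at most $1$ on the half-plane. Take $\zeta^2=z$ and use $|\zeta-\sqrt\mu|\,|\zeta+\sqrt\mu|=|z-\mu|$. The last assertion follows from $|z-\mu|\ge\big||z|-\mu\big|$.
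\end{proof}

Let $c,\gamma>0$ and $0<\theta\le1$, and let $a$ be complex with $|a-c|\le\theta\gamma$. For integers $q\ge1$ and $k\ge0$, the binomial theorem gives
\begin{equation}\label{eq:taylor}
\Big|a^k-\sum_{p<q}\binom kp c^{k-p}(a-c)^p\Big|\le\theta^q\big[(c+\gamma)^k-c^k\big].
\end{equation}
The subtracted sum is $c^k$ times a polynomial in $k$ of degree less than $q$.

Finally, suppose that any two of the positive numbers $v_j$ differ by a factor of at least $2$. Comparison with geometric series gives
\begin{equation}\label{eq:lac}
\sup_{t\ge0}\ \sum_j\big(v_jt+(v_jt)^2\big)e^{-v_jt/64}\le C .
\end{equation}

\subsection{Proof of Proposition \ref{prop:simple}}

\begin{proof}
(a) By \eqref{eq:H}, $H_k$ is congruent to
\[
A^{-k}H_kA^{-k}=\sigma_T^2\Sigma_T^{-1}(2A^{-k}-I)-\sigma_S^2\Sigma_S^{-1}-\delta\delta^\top .
\]
This matrix increases with $k$ in the positive semidefinite order. Sylvester's law of inertia gives the claim.

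(b) By \cite[Lemma 2.1]{chen},
\[
\hat\beta^\lambda=\hat\beta_T+\lambda M_\lambda^{-1}G(\hat\beta_S-\hat\beta_T),\qquad M_\lambda=G(G^{-1}+\lambda\Sigma_S^{-1}+\lambda\Sigma_T^{-1})\Sigma_T ,
\]
and $M_\lambda$ is invertible for $\lambda\ge0$. By Cramer's rule, the gain multiplied by $(\det M_\lambda)^2$ is a polynomial in $\lambda$ of degree at most $2D$. It vanishes at $0$, so it changes sign at most $2D-1$ times on $(0,\infty)$. Since $p$ phases require $2p-2$ sign changes, $p\le D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compress}}

Compressing slowly decaying exponentials into a few terms is a standard device in numerical analysis, as in \cite{beylkin}. Here the coefficients $w_i$ may be arbitrarily large, and Lemma \ref{lem:BW} takes the place of a bound on them.

\begin{proof}
Put $\mu_0=0$ and
\[
F(k)=\sum_{i=0}^Dw_i(1-\mu_i)^k,\qquad R(z)=\sum_{i=0}^D\frac{w_i}{z-\mu_i}.
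\]
We extend the inner product bilinearly to complex vectors. Approximants with complex coefficients are replaced by their real parts, which increases neither the order nor the error.

For $\operatorname{Re}z<0$ we have $R(z)=-\sum_{k\ge0}F(k)(1-z)^{-k-1}$. Since $\norm{F(k)}\le1$,
\begin{equation}\label{eq:R}
\norm{R(z)}\le\frac1{|1-z|-1}\le\frac1{|\operatorname{Re}z|}\qquad(\operatorname{Re}z<0).
\end{equation}
Thus Lemma \ref{lem:BW} applies to $zR(z)$, with poles $\mu_1,\dots,\mu_D$.

\medskip\noindent\emph{Step 1: cutting the spectrum into bands.}
Let $\Omega(\tau)=\sum_{i=1}^D\omega(\tau/\mu_i)$, so that $\int_0^\infty\Omega(\tau)\,d\tau/\tau\le CD$. Choose
\[
\tau_1\in[1,3/2],\qquad \tau_j\in[4^{-j},2\cdot4^{-j}]\quad(j\ge2),
\]
such that $\Omega(\tau_j)$ is at most the mean of $\Omega$ over the corresponding interval for the measure $d\tau/\tau$. Then $\sum_j\Omega(\tau_j)\le CD$, and no $\tau_j$ equals a $\mu_i$. Moreover $2\le\tau_j/\tau_{j+1}\le8$ for $j\ge2$, and $2\le\tau_1/\tau_2\le24$.

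Let $d_j$ be the number of indices $i$ with $\tau_{j+1}<\mu_i<\tau_j$, and let $F_j$ be the corresponding part of $F$. Let $F_{\ge j}$ be the part with $0\le\mu_i<\tau_j$. Set
\[
b_j=d_j\log24+\Omega(\tau_j)+\Omega(\tau_{j+1}),\qquad\text{so that}\quad\sum_jb_j\le CD .
\]

Let $\Gamma_j$ be the circle with diameter $[\tau_{j+1},\tau_j]$. We claim that $\norm{zR(z)}\le e^{b_j}$ on $\Gamma_j$. On this circle $\tau_{j+1}\le|z|\le\tau_j$. Given $\mu_i$, let $\tau$ be the nearer endpoint of the diameter. If $\mu_i$ lies outside the diameter, its factor in \eqref{eq:BW} is at most $e^{\omega(\tau/\mu_i)}$, by the monotonicity of $\omega$. If it lies inside, then $|z-\mu_i|\ge|\tau-\mu_i|$ and $|z|\le24\tau$, so its factor is at most $24e^{\omega(\tau/\mu_i)}$. This proves the claim. The same bound holds on $|z|=\tau_j$, directly from Lemma \ref{lem:BW}.

By the residue theorem,
\begin{equation}\label{eq:cauchy}
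F_j(k)=\oint_{\Gamma_j}(1-z)^k\,\frac{R(z)\,dz}{2\pi i},\qquad
F_{\ge j}(k)=\oint_{|z|=\tau_j}(1-z)^k\,\frac{R(z)\,dz}{2\pi i},
\end{equation}
and both vector measures have total variation at most $Ce^{b_j}$. The point of $\Gamma_j$ farthest from $1$ is $\tau_{j+1}$, so
\begin{equation}\label{eq:Fj}
\norm{F_j(k)}\le Ce^{b_j}(1-\tau_{j+1})^k .
\end{equation}

Telescoping gives
\[
E=\norm{w_0}^2+\sum_{j:\,d_j>0}G_j,\qquad G_j=\langle F_j,\,F_j+2F_{\ge j+1}\rangle .
\]
We have $G_1=\langle F_1,2F-F_1\rangle$, $b_1\le CD$ and $\tau_2\ge1/16$. By \eqref{eq:Fj}, $|G_1(k)|\le\eta/4$ for $k\ge C(D+L)$, so this term can be dropped.

Put $\chi_j(k)=k\tau_je^{-k\tau_j/64}$. By \eqref{eq:lac}, $\sum_j\chi_j(k)\le C'$ for an absolute constant $C'$. It remains to approximate each $G_j$ with $j\ge2$ and $d_j>0$, for all $k\ge0$, within
\begin{equation}\label{eq:goal}
\eta\,\chi_j(k)/(4C').
\end{equation}
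We do this in two ways.

\medskip\noindent\emph{Step 2: first approximation.}
Write $G_j=\langle F_j,F_j+2F_{j+1}+2F_{\ge j+2}\rangle$. By \eqref{eq:cauchy}, $G_j(k)$ is the integral of $a^k$, with $a=(1-z)(1-z')$, against a measure of total variation at most $C\exp(2b_j+b_{j+1}+b_{j+2})$. Here $z\in\Gamma_j$, and $z'$ lies on $\Gamma_j$, on $\Gamma_{j+1}$, or on $|z'|=\tau_{j+2}$. In all cases
\[
|z-\tau_j|\le\tau_j-\tau_{j+1},\qquad |z'-\tau_j|\le\tau_j+\tau_{j+1}/2 .
\]
Let $c=(1-\tau_j)^2$, so that $\tau_j\le1-c\le2\tau_j$. Expanding the product gives
\[
c+|a-c|\le(1-\tau_j+|z-\tau_j|)(1-\tau_j+|z'-\tau_j|)\le(1-\tau_{j+1})(1+\tau_{j+1}/2)\le1-\tau_j/16 .
\]
Hence $|a-c|\le\frac{31}{32}(1-c)$. Apply \eqref{eq:taylor} with $\gamma=\frac{63}{64}(1-c)$ and $\theta=\frac{62}{63}$. Its bracket is at most $2k\tau_j(1-\tau_j/64)^{k-1}\le C\chi_j(k)$. After integration, \eqref{eq:goal} is achieved with order at most
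\begin{equation}\label{eq:first}
C(L+b_j+b_{j+1}+b_{j+2}).
\end{equation}

\medskip\noindent\emph{Step 3: second approximation.}
Let $h=\lceil L^{1/3}\rceil+2$ and $\bar d_j=d_j+\dots+d_{j+h-1}$. Write
\[
G_j=\langle F_j,\,F_j+2F_{j+1}+\dots+2F_{j+h-1}\rangle+2\langle F_j,F_{\ge j+h}\rangle .
\]
The first term has order at most $d_j\bar d_j$, and we keep it exactly.

In the integral \eqref{eq:cauchy} for $F_{\ge j+h}$, apply \eqref{eq:taylor} with $a=1-z$, $c=1$ and $\gamma=\tau_{j+1}/2$. We may take $\theta=e^{-L^{1/3}}$, because $\tau_{j+h}/\gamma\le4^{2-h}$. This replaces $F_{\ge j+h}$ by a polynomial of degree less than $q$, and the second term by an exponential polynomial of order at most $d_jq$. By \eqref{eq:Fj}, the error is at most
\[
Ce^{b_j+b_{j+h}}\theta^q(1-\tau_{j+1})^k\big[(1+\tau_{j+1}/2)^k-1\big]\le Ce^{b_j+b_{j+h}}\theta^q\chi_j(k).
\]
Thus \eqref{eq:goal} is also achieved with order at most
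\begin{equation}\label{eq:second}
d_j\bar d_j+Cd_j(L+b_j+b_{j+h})L^{-1/3}.
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
At most $2+\log_2\kappa$ bands are nonempty. Using \eqref{eq:first} for each gives total order at most $C(D+L\log\kappa)$.

For the other bound put $b_j^*=b_j+b_{j+1}+b_{j+2}+b_{j+h}$, so that $\sum_jb_j^*\le CD$. For the bands with $b_j^*\ge L$ use \eqref{eq:first}, at total cost $CD$. For every other band use the smaller of \eqref{eq:first} and \eqref{eq:second}, which is at most
\[
\min\{CL,\;d_j\bar d_j+Cd_jL^{2/3}\}\le C\sqrt{Ld_j\bar d_j}+Cd_jL^{2/3}.
\]
We have $\sum_jd_j=D$ and $\sum_j\bar d_j\le hD$. By the Cauchy--Schwarz inequality, these bands cost at most $CD\sqrt{Lh}+CDL^{2/3}\le CDL^{2/3}$ in total.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

\begin{proof}
Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma_T$ and put $\mu_i=\alpha\lambda_i$. Then
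\[
x^\top(\hat\beta_k-\beta_T)=w_0+\sum_{i=1}^Dw_i(1-\mu_i)^k,
\]
where $w_0=x^\top(\hat\beta_T-\beta_T)$ and $w_i=(x^\top e_i)\,e_i^\top(\hat\beta_S-\hat\beta_T)$. These random variables span a Euclidean space for the inner product $\E[ww']$, whether $x$ is fixed or random. Rescale them so that $E_*=1$. Then $E$ has the form required in Proposition \ref{prop:compress}.

Suppose that an exponential polynomial $\tilde E$ of order at most $N\ge1$ satisfies $|E-\tilde E|<\eta$ on a chain obeying \eqref{eq:valley}, with $p\ge2$. Then $\tilde E$ is not constant and has a local maximum in each interval $(k_i,k_{i+1})$. Applying (Z) to its derivative gives $p\le N$.

Taking $\tilde E=E$ gives $\Va\le(D+1)(D+2)/2$. Next, discard the $k_i$ smaller than $C(D+L)$ and apply Proposition \ref{prop:compress}. This gives
\[
\Va\le C(D+L)+C\min\{DL^{2/3},\;D+L\log\kappa\}.
\]
If $L\le D^3$, the first term is absorbed by the second. If $L>D^3$, the minimum in \eqref{eq:V} is $D^2$. This proves the upper bound in \eqref{eq:V}.

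Since $\Ph\le\Va$, it remains to prove $\Ph\le CJ$ when $D\ge\kappa L$, where $J=\sqrt{D\kappa L}\ge L$. Let $\mu=\max_i\mu_i$, so that $\mu_i\ge\mu/\kappa$ for $i\ge1$. The first term of \eqref{eq:E} shows that $E(k)\ge(1-e^{-k\mu/\kappa})^2E_\infty$. The gain is therefore at most $2e^{-k\mu/\kappa}$, and a chain obeying \eqref{eq:phase} lies in $[0,2\kappa L/\mu]$.

Use $F$, $R$ and $\mu_0=0$ from the previous proof. The function
\[
R(z)\prod_{i=0}^D\frac{z-\mu_i}{z+\mu_i+2\mu}
\]
is holomorphic and bounded on $\operatorname{Re}z\ge-\mu$. By \eqref{eq:R} its norm on the boundary is at most $1/\mu$. The maximum principle gives
\[
\norm{R(z)}\le\frac1\mu\prod_{i=0}^D\Big(1+\frac{4\mu}{|z-\mu_i|}\Big).
\]
By \eqref{eq:R} this also holds for $\operatorname{Re}z<-\mu$. On the circle $|z|=\tau$, with $\tau=2\mu D/J\ge2\mu$, we obtain
\[
\norm{zR(z)}\le(\tau/\mu)\,e^{8(D+1)\mu/\tau}\le e^{CJ}.
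\]

Represent $F$ by the Cauchy integral over this circle, and apply \eqref{eq:taylor} with $c=1$, $\gamma=2\tau$ and $\theta=1/2$. For $k\le2\kappa L/\mu$ we have $2\tau k\le8J$, so the error is at most $2^{-q}e^{CJ}$. In this range $F$ is thus within $\eta/4$ of a polynomial of degree at most $CJ$. The squared norm of that polynomial is within $\eta/2+\eta^2/16<\eta$ of $E$. The counting argument above gives $p\le CJ$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:real}}

\begin{proof}
For $u\ge1$, the function $((1-e^{-ht})/h)^pe^{-ut}$ tends to $t^pe^{-ut}$ uniformly on $[0,\infty)$ as $h\to0$. Take $h>0$ if $u<\kappa$ and $h<0$ if $u=\kappa$, so that the new rates stay in $[1,\kappa]$. We may therefore assume that $\Phi(t)=\sum_{i=1}^{D-1}\phi_ie^{-u_it}$ with $u_i\in[1,\kappa]$, where some $\phi_i$ may vanish.

Let $Q=(\langle\phi_i,\phi_j\rangle)_{i,j}$. For $\xi>0$ take
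\[
\Sigma_T=\operatorname{diag}(2,u_1,\dots,u_{D-1}),\qquad
\Sigma_S^{-1}=\begin{pmatrix}\xi&0\\0&\xi^{-2}Q+I\end{pmatrix},\qquad
x=(\sqrt2,\xi,\dots,\xi)^\top .
\]
Both $\Sigma_\nu$ are positive definite, so they are Gram matrices of designs of any size $N_\nu\ge D$. With $\delta=0$ and unit noise variances, \eqref{eq:E} gives
\[
E(k)=\big(1-(1-2\alpha)^k\big)^2+\Big\|\sum_i\phi_i(1-\alpha u_i)^k\Big\|^2+O(\xi),
\]
uniformly in $k$ and in admissible $\alpha$. Finally, $\sup_k|(1-\alpha u)^k-e^{-\alpha uk}|\to0$ as $\alpha\to0$. Let $\xi$ and $\alpha$ tend to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

\begin{proof}
The choice $\Phi=0$ gives one phase, which settles $D\le2$. Let $D\ge3$, $n=D-2$ and $y=e^{-2t}$. With $\mathsf T_n$ the Chebyshev polynomial of degree $n$, take
\[
\Phi(t)=\sqrt3\,e^{-t}\,\mathsf T_n\big(2e^{-(\kappa-1)t/n}-1\big).
\]
Its order is at most $D-1$ and its rates lie in $[1,\kappa]$. We have $\EE\le(1-y)^2+3y\le3$ and $1-\EE=y(2-y-3\mathsf T_n^2)$.

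For $0\le j\le n$ define $t_j$ by $e^{-(\kappa-1)t_j/n}=\cos^2(j\pi/(4n))$. At $t_j$ the Chebyshev factor equals $\cos(j\pi/2)$. Thus $1-\EE\ge y$ there for odd $j$, and $1-\EE\le-y$ for even $j$. On $[0,\pi/4]$ we have $-\log\cos^2v\le\tan^2v\le(4v/\pi)^2$, so $t_j\le j^2/(n(\kappa-1))$. Hence for
\[
j\le\min\big\{n,\ \tfrac12\sqrt{n(\kappa-1)L}\big\}
\]
we get $e^{-2t_j}\ge\sqrt\eta>3\eta$. Each odd $j$ in this range gives a phase, which proves the first bound.

For the second, apply (Ch) with $t_0=0$ and $D-1$ distinct rates in $[1,2]$, and take $\Phi=2g$. Then $\EE\le5$. Moreover $\EE\ge4$ at the $D-1$ alternation points, and $\EE\le1$ at a zero of $g$ between any two consecutive ones. This gives $D-2$ valleys for $\eta\le1/10$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:many}}

\begin{proof}
Put $q=mr$ and $\ell=mq=m^2r$. Note that $rq\le\ell$. For $0\le a<ms$ let $u_a=4\cdot2^{a/m}\in[4,2^{s+2})$. Let $t_0>0$ be a parameter, to be fixed in Step 4. No constant below depends on it. By (Ch) there is
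\[
g(t)=\sum_ap_a(t)e^{-u_at},\qquad p_a(t)=\sum_{p<q}c_{a,p}\frac{t^p}{p!},
\]
with $|g|\le1$ on $[t_0,\infty)$, which takes the values $-1,1,-1,\dots$ at $msq=\ell s$ points of that interval.

\medskip\noindent\emph{Step 1: the coefficients of $g$.}
For $z<0$ let $R(z)=-\int_0^\infty g(t_0+t)e^{zt}\,dt$. This is a rational function vanishing at infinity, with poles of order at most $q$ at the $u_a$. It satisfies $|zR(z)|\le1$ for $z<0$.

On the circle $|z-u_a|=u_a/(8m)$ we have $|\log_2(|z|/u_a)|\le1/(2m)$. Hence $|\log_2(|z|/u_{a'})|\ge|a-a'|/(2m)$ for $a'\ne a$. Lemma \ref{lem:BW} gives, on this circle,
\[
\log|zR(z)|\le q\Big(\log(40m)+2\sum_{d\ge1}\omega\big(2^{d/(2m)}\big)\Big)
\le q\Big(\log(40m)+4m\int_0^\infty\omega(2^v)\,dv\Big)\le C\ell .
\]
The term $p_a(t)e^{-u_at}$ is the residue of $R(z)e^{-z(t-t_0)}$ at $u_a$. Therefore
\[
c_{a,p}=\frac1{2\pi i}\oint R(z)e^{zt_0}(u_a-z)^p\,dz,
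\]
the integral being over the same circle. It follows that
\begin{equation}\label{eq:coef}
|c_{a,p}|\le Mu_a^p,\qquad M=\exp(C\ell+2^{s+3}t_0).
\end{equation}

We deduce that
\begin{equation}\label{eq:g}
|g(t)|\le e^{C\ell}M^2e^{-t}\qquad(t\ge0).
\end{equation}
For $t\ge1$, use $|p_a(t)|\le M2^qe^{u_at/2}$ and $\sum_ae^{-u_at/2}\le me^{-t}$. For $t_0\le t\le1$, use $|g|\le1$. For $t\le\min(t_0,1)$, note that \eqref{eq:coef} gives $|g'|\le2M\sum_au_a\le2Mm2^{s+3}$ on $[0,\infty)$. Since $2^{s+3}t_0\le M$, this yields $|g(t)|\le|g(t_0)|+2mM^2\le1+2mM^2$.

\medskip\noindent\emph{Step 2: producing $g$ from cross terms.}
Let $v_a=2^{\,r\lfloor a/q\rfloor+1}$. Then
\[
v_a\ge2,\qquad 2v_a\le u_a\le2^{r+1}v_a .
\]
The $v_a$ take $\lceil s/r\rceil\le2s/r$ distinct values, all powers of $2$, each at most $q$ times. Let $\Xi$ be the vector function with components
\[
\Xi_a(t)=e^{-(u_a-v_a)t}+\pi_a(t)e^{-v_at},\qquad \pi_a(t)=\tfrac12\big(p_a(t)-p_a(0)\big)-1 .
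\]
Its order is at most $ms+2qs/r=3ms$. Expanding the squares gives
\[
g-\norm\Xi^2=\sum_a\Big[(p_a(0)+2)e^{-u_at}-e^{-2(u_a-v_a)t}-\pi_a(t)^2e^{-2v_at}\Big].
\]
Hence $f=e^t(g-\norm\Xi^2)$ has order at most $2ms+4qs/r=6ms$. All rates of $\Xi$ and $f$ lie in $[2,2^{s+3}]$.

To bound $\Xi_a$, write $v=v_a$ and
\[
\Xi_a(t)=e^{-vt}\Big[\big(e^{-(u_a-2v)t}-1\big)+\tfrac12\big(p_a(t)-p_a(0)\big)\Big].
\]
The first difference has modulus at most $u_at\le2^{r+1}vt$. By \eqref{eq:coef},
\[
|p_a(t)-p_a(0)|\le M2^{(r+2)q}(e^{vt/2}-1)\le M2^{3\ell}\,vt\,e^{vt/2}.
\]
Therefore $|\Xi_a(t)|\le e^{C\ell}M\,vt\,e^{-vt/2}$. Square this, use $e^{-vt}\le e^{-t}e^{-vt/2}$, and sum over $a$ with \eqref{eq:lac}. We obtain $\norm{\Xi(t)}^2\le e^{C\ell}M^2e^{-t}$. Together with \eqref{eq:g}, this gives an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:f}
\max\{|f(t)|,|g(t)|\}\le\bar M:=\exp(C_1\ell+2^{s+4}t_0)\qquad(t\ge0).
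\end{equation}

\medskip\noindent\emph{Step 3: compensating the target variance.}
Let $y=e^{-2t}$ and $n=s+5$. We iterate the identity $1-y=\frac12(1-y)^2+\frac12(1-y^2)$, in the manner of sum-of-squares proofs of the arithmetic--geometric mean inequality \cite{reznick}. This gives
\[
1-y=\sum_{i=0}^{n-1}2^{-i-1}\big(1-y^{2^i}\big)^2+2^{-n}\big(1-y^{2^n}\big).
\]
Let $\Psi$ have the components $2^{-n/2}e^{-t}$ and $2^{-(i+1)/2}e^{-t}(1-y^{2^i})$ for $0\le i<n$. It has order $n+1$ and rates in $[1,1+2^n]$, and
\[
(1-y)^2+\norm\Psi^2=1-y+2^{-n}y^{1+2^n}.
\]

\medskip\noindent\emph{Step 4: the example.}
Fix $t_0$ by $2^{s+5}t_0=2C_1\ell+\log4$. Then $\bar M=2e^{2C_1\ell}$. Put
\[
\epsilon=\frac1{2\bar M^2}=\frac{e^{-4C_1\ell}}8,\qquad
\Phi=\big(\Psi,\ e^{-t}+\epsilon f,\ \sqrt{2\epsilon}\,\Xi\big).
\]
The order of $\Phi$ is at most $9ms+s+6\le17ms-1$, and its rates lie in $[1,1+2^{s+5}]$. Since $e^{-t}f+\norm\Xi^2=g$, the profile \eqref{eq:profile} is exactly
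\[
\EE=1+2\epsilon g+\epsilon^2f^2+2^{-n}y^{1+2^n}.
\]

By \eqref{eq:f}, $\epsilon^2f^2\le\epsilon/2$ and $2\epsilon|g|\le1/\bar M\le1/2$. Thus $\EE\le2$ on $[0,\infty)$. For $t\ge t_0$ the last term is at most $e^{-2^{s+6}t_0}=\epsilon/2$. Consequently, on $[t_0,\infty)$, we have $1-\EE\ge\epsilon$ where $g=-1$ and $1-\EE\le-2\epsilon$ where $g=1$.

Proposition \ref{prop:real} now gives $\lceil\ell s/2\rceil$ phases for every $\eta<\epsilon/2$. We may take $C_0=4C_1+3$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}

\begin{proof}
The quantity $\Ph$ is nondecreasing in $\kappa$ and in $1/\eta$. It is also nondecreasing in $D$, since one can add decoupled coordinates on which $x$ vanishes. In view of Proposition \ref{prop:one} and $\Va\ge\Ph$, it suffices to show that
\begin{equation}\label{eq:low}
\Ph(D,\kappa,\eta)\ge C^{-1}\min\{D^2,\;DL^{2/3},\;L\log\kappa\}.
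\end{equation}
If $D<17$ or $L<C_0$, this minimum is at most $C\min(D,\sqrt{D\kappa L})$, and Proposition \ref{prop:one} applies. Otherwise put
\[
d=D/17,\qquad\Lambda=L/C_0,\qquad S=\log_2(\kappa-1)-5,\qquad Z=\min\{d^2,\;d\Lambda^{2/3},\;\Lambda S\}.
\]
All four numbers are at least $1$, and $S\asymp\log\kappa$.

If $Z\le\Lambda$, take $r=s=1$ and $m=\sqrt Z$. If $Z>\Lambda$, take
\[
s=Z/\Lambda,\qquad r=\min(s,\Lambda^{1/3}),\qquad m=\sqrt{\Lambda/r},
\]
for which $ms=\max(\sqrt Z,\,Z\Lambda^{-2/3})$. In both cases
\[
1\le r\le\min(m,s),\qquad ms\le d,\qquad m^2r\le\Lambda,\qquad s\le S,\qquad m^2rs=Z .
\]
Rounding $m,r,s$ down preserves the inequalities and divides $m^2rs$ by at most $16$. Proposition \ref{prop:many} gives $\Ph\ge Z/32$, which proves \eqref{eq:low}.

All the examples come from Proposition \ref{prop:real} with $\sup\EE\le5$. They therefore have $\beta_S=\beta_T$, $\sigma_S=\sigma_T=1$ and $E_*\le6E_\infty$. Letting $\kappa\to\infty$ in \eqref{eq:P} and \eqref{eq:V} gives the unrestricted statement.
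\end{proof}

\subsection{Proof of Corollary \ref{cor:test}}

\begin{proof}
When $\delta=0$ and $\rho=0$, the statistic of \cite[Theorem 1]{obst} equals
\[
\psi_k(x)=\frac{\hat\sigma_T^2/\sigma_T^2}{\hat\sigma_S^2/\sigma_S^2}\left(1+\frac{\Delta\RR_k(x)}{\sigma_S^2\,x^\top A^k\Sigma_S^{-1}A^kx}\right),
\]
where $\hat\sigma_\nu^2$ are the residual variance estimators. The test declares positive transfer when $\psi_k(x)$ exceeds a fixed-order quantile of the Fisher distribution with $(N-D,N-D)$ degrees of freedom. The rescaling leaves the parenthesis unchanged. It is greater than $1$ at each $k_i$ and smaller than $1$ at each $l_i$. The first factor tends to $1$ in probability, and the quantile tends to $1$. Since the chain is finite, the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ali} A.~Ali, J.~Z.~Kolter and R.~J.~Tibshirani (2019). A continuous-time view of early stopping for least squares regression. \emph{AISTATS}.

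\bibitem{beylkin} G.~Beylkin and L.~Monz\'on (2010). Approximation by exponential sums revisited. \emph{Applied and Computational Harmonic Analysis} 28, 131--149.

\bibitem{bodin} A.~Bodin and N.~Macris (2022). Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757.

\bibitem{borwein} P.~Borwein and T.~Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem{chen} A.~Chen, A.~B.~Owen and M.~Shi (2015). Data enriched linear regression. \emph{Electronic Journal of Statistics} 9, 1078--1112.

\bibitem{design} L.~Chen, Y.~Min, M.~Belkin and A.~Karbasi (2020). Multiple descent: design your own generalization curve. arXiv:2008.01036.

\bibitem{cherkaoui} H.~Cherkaoui, H.~Halconruy and Y.~Petetin (2025). When to transfer: adaptive source selection for positive transfer in linear models. arXiv:2510.16986.

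\bibitem{heckel} R.~Heckel and F.~F.~Yilmaz (2020). Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099.

\bibitem{nakkiran} P.~Nakkiran, G.~Kaplun, Y.~Bansal, T.~Yang, B.~Barak and I.~Sutskever (2020). Deep double descent: where bigger models and more data hurt. \emph{ICLR}.

\bibitem{obst} D.~Obst, B.~Ghattas, J.~Cugliari, G.~Oppenheim, S.~Claudel and Y.~Goude (2021). Transfer learning for linear regression: a statistical test of gain. arXiv:2102.09504.

\bibitem{olmin} A.~Olmin and F.~Lindsten (2024). Towards understanding epoch-wise double descent in two-layer linear neural networks. arXiv:2407.09845.

\bibitem{polya} G.~P\'olya and G.~Szeg\H{o} (1976). \emph{Problems and Theorems in Analysis II}. Springer.

\bibitem{reznick} B.~Reznick (1989). Forms derived from the arithmetic-geometric inequality. \emph{Mathematische Annalen} 283, 431--464.

\bibitem{walsh} J.~L.~Walsh (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.

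\end{thebibliography}

\end{document}
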